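# A Short Proof of Finite Termination for an Algorithm Solving a Quaternion Matrix Equation over Generalized $(P,Q)$-Reflexive Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Wang gave an iteration for the generalized $(P,Q)$-reflexive solutions of the quaternion matrix equation $\sum_{l=1}^u A_lXB_l+\sum_{s=1}^v C_sX^TD_s=F$, where $F$ is $p\times q$. Their main theorem states that, if such a solution exists, the iteration finds one from any generalized $(P,Q)$-reflexive starting matrix within $4pq$ steps of exact arithmetic. We give a short, self-contained proof. After one rescaling, the residuals and search directions are alternate terms of a single recurrence driven by a skew-adjoint operator. One short induction makes all these terms orthogonal, and a telescoping sum excludes breakdown. The argument bounds the number of steps by the real rank of the constrained operator, whether or not the equation is solvable. In the solvable case it also gives the least norm and optimal approximate solutions for suitable starting matrices.

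## 1. Introduction and Notations

Linear matrix equations, often with a structural constraint on the unknown, can be solved by iterations that terminate in exact arithmetic. For instance, Peng et al. [1] treated the symmetric solutions of $AXB=C$. Wang et al. [2] treated $AXB+CX^TD=E$. Li et al. [3] treated the reflexive solutions of $AXB+CX^HD=F$ over the quaternions $\mathbb H$.

Let $P,Q\in\mathbb H^{n\times n}$ satisfy $P=P^H=P^{-1}$ and $Q=Q^H=Q^{-1}$. The generalized $(P,Q)$-reflexive matrices form the real vector space
$$
\mathcal V=\{X\in\mathbb H^{n\times n}: PXQ=X\}.
$$
Li and Wang [4] studied two problems on this space.

**Problem 1.** Given $A_l,C_s\in\mathbb H^{p\times n}$, $B_l,D_s\in\mathbb H^{n\times q}$ and $F\in\mathbb H^{p\times q}$, find $X\in\mathcal V$ with
$$
\sum_{l=1}^u A_lXB_l+\sum_{s=1}^v C_sX^TD_s=F. \tag{1}
$$

**Problem 2.** Suppose that the solution set $S_X$ of Problem 1 is nonempty. Given $X_0\in\mathcal V$, find the element of $S_X$ nearest to $X_0$ in the Frobenius norm.

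Their main result [4, Theorem 11] says that Algorithm 5 below solves Problem 1 in finitely many steps whenever it is consistent. Their proof gives the bound $4pq$.

In operator form, this algorithm is the variant due to Craig [5] of the conjugate gradient method of Hestenes and Stiefel [6]. Golub and Kahan [7] introduced bidiagonalization and related it to the Lanczos process for a block matrix formed from a matrix and its adjoint. Paige [8] described Craig's method through bidiagonalization and determined how the process ends for consistent and inconsistent systems. Greif and Varah [9] and Greif et al. [10] connected Craig's method for skew-symmetric systems with the skew-symmetric Lanczos recurrence. Du et al. [11] extended that connection to singular systems. These are the closest antecedents of our argument.

The rescaling that we use is also known. It comes from the expression in [6] for a search direction as a weighted sum of residuals; see also Kalitkin and Kuzmina [12]. Druskin et al. [13] use coupled recurrences of the same kind as an unnormalized Lanczos process.

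However, the usual proofs of termination either carry two families of orthogonality relations through a simultaneous induction, or construct auxiliary bases and then recover the iterates from them. In this paper we combine the ideas above so that neither step is needed. The rescaled algorithm is itself a skew-symmetric Lanczos recurrence, with no coefficient other than the squared norm of the current term. Our contribution is this proof, and the conclusions are known for Craig's method. No result from the cited works is assumed.

Throughout, arithmetic is exact, and linearity, dimension and rank are taken over $\mathbb R$. The symbols $A^T$, $A^H$ and $\|A\|$ stand for the transpose, conjugate transpose and Frobenius norm of $A$. We write $\operatorname{ran}$ for the range of an operator and $\delta_{ij}$ for the Kronecker delta.

## 2. Preliminaries

This section contains the computation of an adjoint and the orthogonality lemma on which the proof rests.

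As in [4], we use $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}(Y^HX)$. This is the Euclidean inner product of the real coordinates of $X$ and $Y$, so it induces the Frobenius norm. For matrices of compatible sizes,
$$
\langle AXB,Y\rangle=\langle X,A^HYB^H\rangle,\qquad \langle X^T,Y\rangle=\langle X,Y^T\rangle. \tag{2}
$$
The first rule holds because $\operatorname{Re}(ab)=\operatorname{Re}(ba)$ in $\mathbb H$, whence $\operatorname{Re}\operatorname{tr}(Y^HAXB)=\operatorname{Re}\operatorname{tr}(BY^HAX)$. The second holds because transposition only rearranges entries.

Let $L:\mathcal V\to\mathbb H^{p\times q}$ send $X$ to the left side of (1).

**Lemma 3.** *The adjoint $L^*:\mathbb H^{p\times q}\to\mathcal V$ is given by*
$$
L^*Y=\tfrac12\big(M(Y)+PM(Y)Q\big),\qquad M(Y)=\sum_{l=1}^uA_l^HYB_l^H+\sum_{s=1}^v(C_s^HYD_s^H)^T. \tag{3}
$$

*Proof.* The matrix $M(Y)+PM(Y)Q$ lies in $\mathcal V$ since $P^2=Q^2=I$. For $X=PXQ$, the rules (2) give
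$$
\langle LX,Y\rangle=\langle X,M(Y)\rangle=\langle PXQ,M(Y)\rangle=\langle X,PM(Y)Q\rangle .
$$
Average the second and fourth expressions. $\square$

The next lemma is the orthogonality of the skew-symmetric Lanczos vectors, in the scaling that suits the algorithm.

**Lemma 4.** *Let $K$ be a linear operator on a real inner product space with $\langle Kx,y\rangle=-\langle x,Ky\rangle$ for all $x,y$. Suppose that $z_0=0$, that $z_1,\dots,z_{N-1}$ are nonzero, and that*
$$
z_{t+1}=z_{t-1}+\frac{Kz_t}{\|z_t\|^2},\qquad 1\le t<N. \tag{4}
$$
*Then $z_0,\dots,z_N$ are pairwise orthogonal.*

*Proof.* Suppose that $1\le t<N$ and that $z_0,\dots,z_t$ are pairwise orthogonal, as is the case for $t=1$. Both $z_{t-1}$ and $Kz_t$ are orthogonal to $z_t$, hence so is $z_{t+1}$. For $1\le j<t$, move $K$ across the inner product and substitute $Kz_j=\|z_j\|^2(z_{j+1}-z_{j-1})$:
$$
\langle z_{t+1},z_j\rangle
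=\langle z_{t-1},z_j\rangle-\frac{\|z_j\|^2}{\|z_t\|^2}\langle z_t,\,z_{j+1}-z_{j-1}\rangle
=\|z_j\|^2(\delta_{t-1,j}-\delta_{t,j+1})=0.\qquad\square
$$

## 3. Finite Termination of the Algorithm for Problem 1

We first state the algorithm, then put it in the form (4), and then deduce the main theorem. By Lemma 3, the matrix called $S(k)$ in [4, Algorithm 6] is $L^*R(k)$. That algorithm therefore reads as follows.

**Algorithm 5** (Li and Wang [4]).

(1) Choose $X(1)\in\mathcal V$. Set $R(1)=F-LX(1)$, $T(1)=L^*R(1)$ and $k=1$.

(2) Stop if $R(k)=0$ or $T(k)=0$.

(3) Compute
$$
\begin{aligned}
X(k+1)&=X(k)+\frac{\|R(k)\|^2}{\|T(k)\|^2}\,T(k),\\
R(k+1)&=R(k)-\frac{\|R(k)\|^2}{\|T(k)\|^2}\,LT(k),\\
T(k+1)&=L^*R(k+1)+\frac{\|R(k+1)\|^2}{\|R(k)\|^2}\,T(k).
\end{aligned} \tag{5}
$$

(4) Increase $k$ by one and return to Step (2).

The following relations hold at $k=1$ and are preserved by (5):
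$$
R(k)=F-LX(k),\qquad T(k)\in\operatorname{ran}L^*,\qquad X(k)-X(1)\in\operatorname{ran}L^*. \tag{6}
$$
In particular, every $X(k)$ lies in $\mathcal V$.

**Lemma 6.** *Suppose that Algorithm 5 reaches the index $k$ with $R(k)\ne0$. Then $R(1),\dots,R(k)$ are pairwise orthogonal, and so are $T(1),\dots,T(k)$. If Problem 1 is consistent, then $T(k)\neq0$.*

*Proof.* Put $U(0)=0$ and $U(i)=T(i)/\|R(i)\|^2$ for $1\le i\le k$. The formulas for $T$ and $R$ become
$$
\begin{aligned}
U(i)&=U(i-1)+\frac{L^*R(i)}{\|R(i)\|^2}, && 1\le i\le k,\\
R(i+1)&=R(i)-\frac{LU(i)}{\|U(i)\|^2}, && 1\le i<k.
\end{aligned} \tag{7}
$$
On the orthogonal direct sum $\mathcal V\oplus\mathbb H^{p\times q}$, define
$$
K=\begin{bmatrix}0&L^*\\-L&0\end{bmatrix},\qquad
z_{2i-1}=\begin{bmatrix}0\\R(i)\end{bmatrix},\qquad
z_{2i}=\begin{bmatrix}U(i)\\0\end{bmatrix}.
$$
Then $K^*=-K$ and $z_0=0$. The vectors $z_1,\dots,z_{2k-1}$ are nonzero, because the algorithm did not stop before $k$ and $R(k)\ne0$. The two lines of (7) are (4) for $t=2i-1$ and $t=2i$. Lemma 4 with $N=2k$ now gives both orthogonality statements.

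If $\widetilde X$ solves Problem 1, then $L(\widetilde X-X(1))=R(1)$. Summing the first line of (7) gives
$$
\langle U(k),\widetilde X-X(1)\rangle=\sum_{i=1}^k\frac{\langle R(i),R(1)\rangle}{\|R(i)\|^2}=1. \tag{8}
$$
Hence $T(k)\ne0$. $\square$

The main theorem follows by counting dimensions.

**Theorem 7.** *Let $r=\operatorname{rank}L$, so that $r\le4pq$. For every $X(1)\in\mathcal V$, Algorithm 5 in exact arithmetic stops after at most $r$ updates, that is, at an index $m\le r+1$.*

*(i) If Problem 1 is consistent, then $R(m)=0$ and $X(m)$ is a solution.*

*(ii) If Problem 1 is inconsistent, then $R(m)\ne0$ and $T(m)=0$.*

*Proof.* Suppose that the algorithm reaches $k$ and does not stop there. By Lemma 6 and (6), the matrices $T(1),\dots,T(k)$ are nonzero orthogonal elements of the $r$-dimensional space $\operatorname{ran}L^*$. Thus $k\le r$, and the algorithm stops at some $m\le r+1$.

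If $R(m)=0$, then $X(m)$ solves Problem 1 by (6). If $R(m)\ne0$, then $T(m)=0$ by the stopping rule, and Problem 1 is inconsistent by Lemma 6. $\square$

Theorem 7 contains [4, Theorem 11], with its bound $4pq$, and the solvability test of [4, Remark 10].

*Remark 8.* The argument can be compared with three existing routes.

(a) The proof in [4, Lemmas 7–9] derives two trace identities. It then uses an induction for adjacent indices, an induction on the gap between indices with a backward descent, and a third induction to exclude breakdown. Lemma 4 and the sum (8) replace all of these.

(b) One may view the algorithm as conjugate gradients for $LL^*Y=R(1)$, restricted to $\operatorname{ran}L$ to obtain definiteness. The textbook proof [14, Lecture 38] then establishes Krylov space identities, orthogonality of residuals and conjugacy of directions, with a separate calculation for each of the two step coefficients. In (4) these coefficients have the same form, so one calculation covers both families. No Krylov space or definiteness is used.

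(c) The bidiagonalization route [8], [11, Sections 2.2 and 3.1] builds two orthonormal sequences and a bidiagonal matrix. One must then decide which coefficient vanishes first, solve the bidiagonal system, and identify the resulting iterates with (5). Here (7) is only a rewriting of (5), so no identification is needed.

## 4. The Solution of Problem 2

The remaining theorems of [4] follow from (6) and the Pythagorean theorem.

**Theorem 9.** *Suppose that Problem 1 is consistent, and let $X_0\in\mathcal V$. Any $\widehat X\in S_X$ with $\widehat X-X_0\in\operatorname{ran}L^*$ is the unique solution of Problem 2. In exact arithmetic, Algorithm 5 returns this matrix whenever $X(1)-X_0\in\operatorname{ran}L^*$, and in particular when $X(1)=X_0$.*

*Proof.* Write $\widehat X-X_0=L^*Y$. For $X\in S_X$ we have $\langle X-\widehat X,L^*Y\rangle=\langle F-F,Y\rangle=0$. Hence
$$
\|X-X_0\|^2=\|X-\widehat X\|^2+\|\widehat X-X_0\|^2,
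$$
which proves the first assertion. The second follows from Theorem 7 and (6). $\square$

*Remark 10.* By (3), the range of $L^*$ consists of the matrices $M(G)+PM(G)Q$ with $G\in\mathbb H^{p\times q}$. These are the matrices in formulas (42) and (45) of [4]. The case $X_0=0$ of Theorem 9 therefore gives the least Frobenius norm results [4, Theorems 14 and 16], without real representations or Kronecker products.

## 5. An Example

The following computation shows both outcomes of Theorem 7. The quaternion units are written $\mathbf i,\mathbf j,\mathbf k$.

*Example 11.* Let $P=-Q=\operatorname{diag}(1,-1)$. Then $\mathcal V$ consists of the matrices
$$
[x,y]:=\begin{bmatrix}0&x\\y&0\end{bmatrix},\qquad x,y\in\mathbb H.
$$
Take $u=v=1$ and
$$
A_1=\begin{bmatrix}1&0\\\mathbf i&0\end{bmatrix},\quad
C_1=\begin{bmatrix}0&0\\\mathbf j&0\end{bmatrix},\quad
B_1=D_1=\begin{bmatrix}0\\1\end{bmatrix},\quad
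F=\begin{bmatrix}2\\0\end{bmatrix}.
$$
Here $L[x,y]=(x,\ \mathbf ix+\mathbf jy)^T$ and $L^*(a,b)^T=[a-\mathbf ib,\ -\mathbf jb]$. From $X(1)=0$, recurrence (7) gives
$$
R(1)=(2,0)^T,\quad U(1)=[\tfrac12,0],\quad R(2)=(0,-2\mathbf i)^T,\quad U(2)=[0,-\tfrac12\mathbf k],\quad R(3)=0.
$$
The algorithm returns the solution $X(3)=[2,-2\mathbf k]$.

If $C_1$ is replaced by $0$, then $R(1)$, $U(1)$ and $R(2)$ are unchanged, but $U(2)=0$. The algorithm thus detects that the equations $x=2$ and $\mathbf ix=0$ are incompatible.

## 6. Conclusions

Dividing each search direction by the squared norm of its residual turns the algorithm of Li and Wang into the single recurrence (4). In exact arithmetic, and for any starting matrix in $\mathcal V$, the orthogonality of this recurrence gives termination within $\operatorname{rank}L\le4pq$ updates. The sum (8) shows that the final iterate solves Problem 1 whenever a solution exists, and it is then the solution nearest to the starting matrix. The quaternion structure enters only through the adjoint (3) and the dimension $4pq$.
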